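# The Price of a Sound Stopping Criterion for Stationary Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** On an ergodic Markov chain with $n$ states and mixing time $\tau$, the power method is $\varepsilon$-close to the stationary distribution after $O(\tau\log\frac1\varepsilon)$ steps. However, $\tau$ is unknown, and the usual stopping criteria are unsound. We ask how much it costs to *know* that the iteration has converged. In the maximum norm, a constant factor suffices: two mean payoff queries certify all states at once, using $O(\tau\log\frac1\varepsilon)$ matrix-vector products overall. In total variation, the price is a factor of $\log n$. For fixed small $\varepsilon$ and $\tau\le n^{1/10}$, the best sound deterministic algorithm that accesses the chain through products needs $\Theta(\tau\log n)$ of them. The same holds in the maximum norm if only forward products are allowed. A sound criterion that sees only the iterates of one run needs $n-1$ steps on some chain with $\tau=1$. All results assume exact arithmetic.

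## 1 Introduction

The stationary distribution $\pi$ of a Markov chain gives the long-run fraction of time spent in each state. For large chains it is commonly approximated by the *power method*, which repeatedly multiplies a distribution by the transition matrix $P$. This needs little memory and no access to the chain beyond matrix-vector products. On a chain with mixing time $\tau$, it reaches precision $\varepsilon$ in $O(\tau\log\frac1\varepsilon)$ steps.

The difficulty is deciding when to stop. Meggendorfer [9] showed that stopping once the iterates hardly change can give wrong results on a chain with four states, and observed that no general adaptive criterion was known. His remedy changes the direction of the computation. The probability $\pi(s)$ is the mean payoff of the reward that is $1$ in $s$ and $0$ elsewhere. Value iteration, which propagates values *backward*, gives correct bounds on it. However, this takes up to one value iteration per state, so soundness may cost a factor of $n$.

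We ask which parts of this remedy are necessary. Does one need many mean payoff queries? Does one need to go backward at all? Could a better criterion succeed by watching the iterates alone? We measure cost by the number of products, and compare it with a power method that is told the mixing time.

### 1.1 Contributions

Working in exact arithmetic, we

- show that two mean payoff queries, chosen from the current iterates, give a sound stopping criterion in the maximum norm with $O(\tau\log\frac1\varepsilon)$ products overall, independent of $n$ (Theorem 1),
- extend this to aperiodic chains with transient states and several bottom components, the problem posed in [9] (Corollary 1),
- give sound algorithms for all $\ell_p$ norms, including one that never goes backward (Theorem 2),
- show that a sound criterion based on the iterates of one run needs $n-1$ steps in the worst case (Theorem 3), and
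- prove matching lower bounds for all deterministic adaptive algorithms, when $\tau$ is not too large (Theorem 4 and Corollary 2).

The table shows the optimal worst-case number of products for sound deterministic algorithms. It assumes large $n$, $\tau\le n^{1/10}$ and $\frac1n\le\varepsilon\le\frac15$.

| Access to the chain | Maximum norm | $\ell_1$ (total variation) |
|---|---|---|
| One run of the power method | $n-1$ or $n$ | $n-1$ or $n$ |
| Backward products | $\Omega(1/\varepsilon)$ | $\Theta(n)$ |
| Forward products | $\Theta(\tau\log n)$ | $\Theta(\tau\log n)$ |
| Both directions | $O(\tau\log\frac1\varepsilon)$ | $\Theta(\tau\log n)$ |

The bound $O(\tau\log\frac1\varepsilon)$ is also tight if $\varepsilon$ is small and $\tau\le\lfloor 1/(4\varepsilon)\rfloor^{1/10}$.

### 1.2 Related Work

Besides [9], the closest work is that of Mertens, Katoen, Quatmann and Winkler [10]. They adapt interval iteration [2,6] to expected visiting times between returns to a fixed state $v$. This gives *relative* error guarantees, which are stronger than ours. However, these visiting times sum to $1/\pi(v)$, and their lower iterates sum to at most $k$ after $k$ steps. Hence $\Omega(n)$ steps are needed whenever $\pi$ is uniform, even if $\tau=1$. To our knowledge, no earlier sound method for general chains comes within a constant factor of the power method's $O(\tau\log\frac1\varepsilon)$ bound.

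Converging bounds and rates are known when all states have a transition to one common state [3,11]. Lemma 1 below is the classical estimate for this situation (cf. [13]), and we claim no novelty for it. Directed Laplacian solvers [4] depend only polylogarithmically on $\tau$, so they are asymptotically faster on stiff chains. They are randomized, manipulate the entries of $P$, and carry polylogarithmic factors in $n$. Hsu et al. [7] give data-dependent confidence intervals for the mixing time of a reversible chain from a sampled path.

Matrix-vector complexity has been studied for eigenvalue problems, where a factor $\log n$ also arises [8,15], and for linear systems [5]. The lower bounds of [5,15] use rotation-invariant random matrices, which are not stochastic. Ours combine the resisting oracles of Nemirovski and Yudin [12] with the basic-solution argument familiar from Beck and Fiala [1].

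## 2 Preliminaries

Logarithms have base $2$. A Markov chain is a row-stochastic matrix $P$ on a set $S$ of $n$ states. It is *ergodic* if it is irreducible and aperiodic. It then has a unique stationary distribution $\pi=\pi P$, which is positive. We write $x(A)=\sum_{s\in A}x(s)$ and $P(s,A)=\sum_{s'\in A}P(s,s')$. Further, $\mathbf 1_A$ is the indicator of $A$, $u$ is the uniform distribution, and $U$ is the matrix with all rows equal to $u$.

**Mixing time.** For a stochastic matrix $Q$, let
$$\kappa(Q)=\max_{s,s',A}\big(Q(s,A)-Q(s',A)\big).$$
We use standard properties of this coefficient [14]. It is submultiplicative. If every row of $Q$ dominates $\alpha\nu$ for one distribution $\nu$, then $\kappa(Q)\le1-\alpha$. For distributions $x,y$ and $r\in[0,1]^S$,
$$|\langle xQ-yQ,r\rangle|\le\kappa(Q),\qquad \|xQ-yQ\|_1\le\kappa(Q)\|x-y\|_1\le 2\kappa(Q).\tag{1}$$
The *mixing time* $\tau$ is the least $t\ge1$ with $\kappa(P^t)\le\frac12$. Thus $\kappa(P^t)\le2^{-\lfloor t/\tau\rfloor}$.

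**Mean payoff.** The mean payoff of a reward $r\in\mathbb R^S$ in an ergodic chain is $\langle\pi,r\rangle$. The increments of value iteration are the vectors $P^tr$. Since $\pi P^t=\pi$, they give the bounds used in [9]:
$$\min P^tr\le\langle\pi,r\rangle\le\max P^tr.\tag{2}$$

**Algorithms.** An algorithm is deterministic and knows $n$ and $\varepsilon$. It learns about $P$ through *forward products* $w\mapsto wP$ and *backward products* $w\mapsto Pw$, for real vectors $w$ that it chooses adaptively. It is *$\ell_p$-sound* if, on every ergodic chain on which it stops, it returns $x$ with $\|x-\pi\|_p\le\varepsilon$. Its *cost at $\tau$* is the largest number of products it uses on an ergodic chain with mixing time at most $\tau$.

> **Problem Statement.** Determine the least cost at $\tau$ of an $\ell_p$-sound algorithm.

Soundness is required on all ergodic chains, however slowly they mix. For $p=\infty$, the intervals $x(s)\pm\varepsilon$ are bounds of the kind requested in [9].

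## 3 Building Blocks

We give three certificates. Throughout this section, $P$ is ergodic, $Q=P^t$ for some $t\ge1$, $x$ is a distribution, and $y=xQ$.

### 3.1 A Heavy State

If all states reach one state with noticeable probability, a small change does imply a small error.

**Lemma 1.** *If $Q(s,d)\ge\alpha>0$ for a state $d$ and all $s$, then $\|x-\pi\|_1\le\|y-x\|_1/\alpha$.*

*Proof.* By (1), $\|x-\pi\|_1\le\|x-y\|_1+\|xQ-\pi Q\|_1\le\|x-y\|_1+(1-\alpha)\|x-\pi\|_1$. ∎

### 3.2 No Heavy State

When $\pi$ is spread out, $\alpha$ may be about $1/n$, and compensating for this costs a factor $\log n$. In the maximum norm it would suffice to show that no state has a large probability. But any state could be a slowly filling trap, and we cannot afford to test each.

We test only a set $D$ of states that *look* heaviest. If a run frequently moves from $s$ to $d\in D$ and $x$ is nearly balanced along the way, then $\pi(s)/x(s)$ cannot be much larger than $\pi(d)/x(d)$. As $x(s)\le x(d)$, a hidden heavy state would then force $D$ to be heavy too. To measure the imbalance, we use the relative increase of the iterate as a reward:
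$$r(s)=\begin{cases}1-x(s)/y(s)&\text{if }y(s)>x(s),\\0&\text{otherwise.}\end{cases}\tag{3}$$
The following proof is a quantitative version of the usual comparison argument for uniqueness of invariant measures.

**Lemma 2.** *Let $D\ne\emptyset$ be a set of states on which $x$ is positive, with $x(d)\ge x(s)$ for all $d\in D$ and $s\notin D$. If $Q(s,D)\ge\alpha>0$ for all $s$, then*
$$\max_{s\in S}\pi(s)\le\pi(D)+\frac{\langle\pi,r\rangle}{\alpha}.$$

*Proof.* Let $c=\max_{d\in D}\pi(d)/x(d)$, attained at $d^*$. The vector $z=\max(\pi-cx,0)$ vanishes on $D$. From $\pi\le cx+z$ we get $\pi=\pi Q\le cy+zQ$. By (3), we have $0\le r\le1$ and $x\ge(1-r)y$ pointwise. Therefore
$$cx\ge(1-r)(\pi-zQ)\ge(1-r)\pi-zQ,$$
which gives $z\le r\pi+zQ$. Summing over $S\setminus D$,
$$z(S)\le\langle\pi,r\rangle+\sum_s z(s)\,Q(s,S\setminus D)\le\langle\pi,r\rangle+(1-\alpha)z(S).$$
Hence $z(S)\le\langle\pi,r\rangle/\alpha$. For $s\notin D$, we conclude that
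$$\pi(s)\le cx(s)+z(s)\le\pi(d^*)+z(S).$$
For $s\in D$ the claim is trivial. ∎

Both $\pi(D)$ and $\langle\pi,r\rangle$ are mean payoffs, so (2) bounds them. The iteration for $\pi(D)$ also supplies $\alpha$.

### 3.3 A Restart

The last certificate uses forward products only. It replaces the column $Q(\cdot,d)$ of Lemma 1 by the row $Q(d,\cdot)$, obtained by restarting the power method in $d$.

**Lemma 3.** *Let $x=uQ$, let $x(d)>0$ and $\theta>0$, and put $L=\{s\mid Q(d,s)<\theta\}$. Then*
$$\|x-\pi\|_1\le\frac{\|y-x\|_1}{\theta\,x(d)}+3n\,x(L).$$

*Proof.* Put $\rho=\frac12\|y-x\|_1$, $\eta=\rho/(\theta x(d))$, $c=\pi(d)/x(d)$ and $\ell=n\,x(L)$. First, $\pi(L)\le\sum_sQ(s,L)=\ell$.

Next, let $s\in H=S\setminus L$ with $s\ne d$, and put $z=x-\frac{x(s)}{\pi(s)}\pi$. As $z(s)=0$, there is a set $A$ containing exactly one of $d$ and $s$ such that $z\ge0$ on $A$ and $z\le0$ outside $A$. We have $z-zQ=x-y$, so
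$$\rho\ge(z-zQ)(A)=\sum_{w\in A}|z(w)|\,Q(w,S\setminus A)+\sum_{w\notin A}|z(w)|\,Q(w,A)\ge|z(d)|\,\theta .$$
Multiplying by $\pi(s)/(\theta x(d))$ gives $|\pi(s)-cx(s)|\le\eta\pi(s)$. This also holds for $s=d$.

Thus $\sum_{s\in H}|\pi(s)-cx(s)|\le\eta$, and so $|1-c|\,x(H)\le|x(H)-\pi(H)|+\eta\le\ell+\eta$. Together, $\sum_{s\in H}|\pi(s)-x(s)|\le2\eta+\ell$. The states of $L$ contribute at most $2\ell$. ∎

## 4 Sound Power Iteration

### 4.1 The Maximum Norm

Algorithm 1 runs the power method and attempts a certificate whenever the number of steps has doubled. A division by zero yields $\infty$.

> **Algorithm 1.** *Input:* an ergodic chain $P$, a precision $\varepsilon\in(0,1]$, and any distribution $x_0$.
>
> For $t=1,2,4,\dots$:
> 1. Continue the power method to obtain $x=x_0P^t$ and $y=x_0P^{2t}$.
> 2. Order the states by decreasing $x$. Let $D$ be the shortest prefix with $x(D)\ge\varepsilon/4$.
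> 3. Compute $v=P^t\mathbf 1_D$.
> 4. If $|D|=1$, set $e=\|y-x\|_1/\min v$.
> 5. Otherwise, compute $w=P^tr$ with $r$ from (3), and set $e=\max v+(\max w)/(\min v)$.
> 6. If $e\le\varepsilon$, return $x$.

**Theorem 1.** *Algorithm 1 is $\ell_\infty$-sound. For every $\tau$, its cost at $\tau$ is at most $12\tau\lceil5+2\log\frac1\varepsilon\rceil$.*

*Proof.* If $|D|=1$, soundness follows from Lemma 1. If $|D|>1$, all entries of $x$ are below $\varepsilon/4$, and hence $x(D)<\varepsilon/2$. By Lemma 2 and (2), all entries of $\pi$ are at most $e$. So when the algorithm stops, both $x(s)$ and $\pi(s)$ lie in $[0,\varepsilon]$ for every $s$.

For the cost, consider a round with $t\ge t^*=\tau\lceil5+2\log\frac1\varepsilon\rceil$. Then $\kappa:=\kappa(P^t)\le\varepsilon^2/32$. By (1), $\|y-x\|_1\le2\kappa$, and all entries of $v$ are within $\kappa$ of $x(D)$. In particular, $\min v\ge7\varepsilon/32$ and $2\kappa/\min v\le2\varepsilon/7$. If $|D|=1$, the algorithm therefore stops. Otherwise, (1) gives
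$$\max w\le\langle y,r\rangle+\kappa=\tfrac12\|y-x\|_1+\kappa\le2\kappa .$$
Thus $e\le\varepsilon/2+\kappa+2\varepsilon/7<\varepsilon$, and it stops as well.

The last round hence has $t<2t^*$. Up to its end, the algorithm uses $2t$ forward products and fewer than $4t$ backward products. ∎

We now return to the setting of [9]: an explicitly given aperiodic chain with $m$ transitions, possibly with transient states and several bottom strongly connected components (BSCCs). Let $\pi_s$ be the limit distribution from $s$. Let $\bar\tau$ be the least $t\ge1$ with $\|P^t(s,\cdot)-\pi_s\|_1\le\frac12$ for all $s$.

**Corollary 1.** *Given such a chain, an initial state $\hat s$ and $\varepsilon\le\frac12$, intervals of width at most $\varepsilon$ containing $\pi_{\hat s}(s)$ can be computed for all $s$ with $O(m\bar\tau\log\frac1\varepsilon)$ arithmetic operations and $O(n)$ additional stored numbers, without knowing $\bar\tau$.*

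*Proof.* Compute the BSCCs in linear time. Each BSCC $R$ has mixing time at most $\bar\tau$. Algorithm 1 with precision $\varepsilon/4$ gives bounds $l_R\le\pi_R\le u_R$ in $[0,1]$ on its stationary distribution, of width at most $\varepsilon/2$. Step 2 takes linear time by weighted median selection.

Next, iterate forward from $\hat s$ until the iterate $x$ has mass $\rho\le\varepsilon/2$ outside the BSCCs. This mass shrinks by a factor of at least $4$ every $\bar\tau$ steps. The probability of reaching $R$ lies in $[x(R),x(R)+\rho]$, so for $s\in R$,
$$x(R)\,l_R(s)\le\pi_{\hat s}(s)\le(x(R)+\rho)\,u_R(s).$$
This interval has width at most $\varepsilon$. Transient states have probability $0$. ∎

### 4.2 Other Norms and Forward Products

For $p\in[1,\infty]$, let $q\in[1,\infty]$ satisfy $\frac1p+\frac1q=1$.

**Theorem 2.** *Let $\varepsilon\le\frac12$. The following algorithms exist, and neither needs to know $\tau$.*

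1. *An $\ell_p$-sound algorithm with cost $O\big(\tau\min\{q\log\frac1\varepsilon,\ \log\frac n\varepsilon\}\big)$.*
2. *An $\ell_1$-sound algorithm with cost $O(\tau\log\frac n\varepsilon)$ that uses only forward products.*

*Proof.* (1) We have $\|x-\pi\|_p\le\|x-\pi\|_1^{1/p}\|x-\pi\|_\infty^{1/q}$. For $p>1$, Algorithm 1 with precision $(\varepsilon/2)^q$ thus gives the first bound.

For the second bound, modify Algorithm 1 so that $D$ always consists of one heaviest state. By Lemma 1, this variant is $\ell_1$-sound, and hence $\ell_p$-sound. Once $\kappa=\kappa(P^t)\le\varepsilon/(4n)$, we have $\min v\ge\frac1n-\kappa\ge\frac1{2n}$ and $e\le4n\kappa\le\varepsilon$.

(2) For $t=1,2,4,\dots$, evaluate the bound of Lemma 3, with $d$ a heaviest state of $x=uP^t$ and $\theta=\varepsilon/(12n^2)$. Return $x$ once the bound is at most $\varepsilon$. By (1), $x(L)\le Q(d,L)+\kappa\le n\theta+\kappa$. So the bound is at most
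$$24n^3\kappa/\varepsilon+\varepsilon/4+3n\kappa,$$
which is at most $\varepsilon$ once $\kappa\le\varepsilon^2/(48n^3)$. ∎

## 5 Lower Bounds

A sound algorithm must be correct for every chain that fits its observations. The next lemma lets us use chains that are not ergodic for this purpose.

**Lemma 4.** *Suppose an $\ell_p$-sound algorithm returns $x$ on an ergodic chain $P$, and a stochastic matrix $P'$ gives the same answers to all its products. Then $\|x-\pi'\|_p\le\varepsilon$ for some stationary distribution $\pi'$ of $P'$.*

*Proof.* For $0<\gamma<1$, the chain $(1-\gamma)P'+\gamma P$ is ergodic and gives the same answers. Its stationary distribution is therefore within $\varepsilon$ of $x$. Any limit point of these distributions as $\gamma\to0$ is stationary for $P'$. ∎

### 5.1 One Run, or Backward Products Alone

A *single-run algorithm* chooses a distribution $x_0$ and sees only the iterates $x_t=x_0P^t$. This covers the absolute and relative change criteria, and any extrapolation from the iterates. Such an algorithm can always finish after $n$ products. By then some iterate is a linear combination of its predecessors, and this recurrence determines all later ones. In the worst case, hardly anything better is possible.

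**Theorem 3.** *For $n\ge5$ and $\varepsilon<\frac12$, every $\ell_\infty$-sound single-run algorithm has cost at least $n-1$ at $\tau=1$.*

The idea is to let rarely visited states feed two almost absorbing states so that these appear to mix. The proof is in Appendix A.1.

Mean payoff queries without the power method are also expensive.

**Proposition 1.** *Suppose an algorithm uses only backward products and has cost $k$ at $\tau=1$. If it is $\ell_\infty$-sound, then $k+1\ge1/(2\varepsilon+\frac1n)$. If it is $\ell_1$-sound, then $k+1\ge(1-\varepsilon)n$.*

*Proof.* Run the algorithm on $U$. By Carathéodory's theorem, some distribution $\mu$ supported on at most $k+1$ states satisfies $\langle\mu,w\rangle=\langle u,w\rangle$ for all queried $w$. The chain with all rows equal to $\mu$ gives the same answers, so $\|\mu-u\|_p\le2\varepsilon$ by Lemma 4. But $\|\mu-u\|_\infty\ge\frac1{k+1}-\frac1n$ and $\|\mu-u\|_1\ge2(1-\frac{k+1}n)$. ∎

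The second bound is tight up to the factor $1-\varepsilon$ and one product, since $n$ products reveal $P$.

### 5.2 Arbitrary Adaptive Algorithms

Our main lower bound shows that Theorem 1 fails for $\ell_1$, and fails without backward products.

**Theorem 4.** *There is an absolute constant $n_0$ such that, for $n\ge n_0$ and integers $1\le\tau\le n^{1/10}$, the cost at $\tau$ exceeds $\lfloor\frac18\tau\log n\rfloor$ for*

1. *every $\ell_1$-sound algorithm with $\varepsilon\le\frac12$, and*
2. *every $\ell_\infty$-sound algorithm with $\varepsilon\le\frac15$ that uses only forward products.*

The adversary builds a chain that walks along a sequence of blocks of states and resets about every $\tau$ steps. It chooses the blocks after seeing the queries, so that $k$ products reveal only the blocks within distance $k$ of the start. There it hides a drift of strength about $2^{-k/\tau}$ into an almost closed set. Consistency with the answers forces this set to leak, but only at a polynomially small rate in $n$. The drift wins until $k$ is of order $\tau\log n$. The proof is in Appendices A.2–A.4.

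**Corollary 2.** *Let $\varepsilon\le\frac18$ and $N=\min\{n,\lfloor(4\varepsilon)^{-q}\rfloor\}$, with $N=n$ if $p=1$. If $N\ge n_0$ and $\tau\le N^{1/10}$, then every $\ell_p$-sound algorithm has cost greater than $\lfloor\frac18\tau\log N\rfloor$ at $\tau$. If also $\varepsilon\ge\frac1n$, the optimal cost is*
$$\Theta\big(\tau\min\{q\log\tfrac1\varepsilon,\ \log n\}\big).$$

*Proof.* Given an ergodic chain on $N$ states, replace its last state by $n-N+1$ copies that inherit its row and share its incoming probabilities equally. The new chain is ergodic, and its mixing time is no larger. One product with it can be simulated by one product with the old chain. The first $N-1$ stationary probabilities are unchanged.

An $\ell_p$-sound algorithm approximates these probabilities with $\ell_1$-error at most $N^{1/q}\varepsilon\le\frac14$. Choosing the last coordinate so that the sum is $1$ gives an $\ell_1$-sound algorithm on $N$ states with precision $\frac12$. Now apply Theorem 4(1). The upper bound is Theorem 2(1). ∎

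## 6 Conclusion

In the maximum norm, the power method can be made sound within a constant factor of its worst-case bound. Forward iteration determines which two mean payoffs to ask for, and backward iteration bounds them. Neither direction achieves this alone. In total variation, deterministic algorithms must pay a factor of $\log n$ in the range of Theorem 4.

Our criteria detect convergence but do not accelerate it on stiff chains, and they use the whole state space. We have not implemented them or analysed rounding errors. We also do not settle the cost of randomized algorithms.

## A Proofs

### A.1 Proof of Theorem 3

Let $x_0$ be the chosen start and $M=n-2$. Call a heaviest state of $x_0$ state $1$. Among the other $n-1$ states, there are two, $a$ and $b$, with $|x_0(a)-x_0(b)|\le x_0(1)/(n-2)\le x_0(1)/3$. Number the remaining states $2,\dots,M$.

**The chain.** In the chain $K$, each state $i<M$ moves to $i+1$ with probability $\frac12$, and to $a$ and $b$ with probability $\frac14$ each. The states $M,a,b$ move to $a$ and $b$ with probability $\frac12$ each. Put $P=(1-\gamma)K+\gamma U$ and $x_t=x_0P^t$. For $0<\gamma<1$, the chain $P$ is ergodic and $\kappa(P)\le\kappa(K)\le\frac12$.

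**An indistinguishable chain.** Obtain $K_{\eta,h}$ from $K$ by three changes:

- State $a$ becomes absorbing.
- State $b$ moves to $a$ with probability $\eta$ and otherwise stays.
- Each state $i\le M$ shifts probability $h_i\in[-\frac14,\frac14]$ from $b$ to $a$.

Put $P^+=(1-\gamma)K_{\eta,h}+\gamma U$. The matrix $P^+-P$ vanishes outside the columns $a$ and $b$, which are negatives of each other. So $P^+$ also produces $x_0,\dots,x_M$, provided that
$$\sum_{i=1}^Mx_t(i)\,h_i=(\tfrac12-\eta)\,x_t(b)-\tfrac12x_t(a)\qquad\text{for }0\le t<M.\tag{4}$$

At $\gamma=0$, we have $x_t(i)=0$ for $i\le t$ and $x_t(t+1)=2^{-t}x_0(1)>0$. The system is thus triangular and invertible. Moreover, $x_t(a)=x_t(b)$ for $t\ge1$. So at $\gamma=\eta=0$ the solution is
$$h_1=\frac{x_0(b)-x_0(a)}{2x_0(1)}\in[-\tfrac16,\tfrac16],\qquad h_2=\dots=h_M=0.$$
By continuity, we can fix $\eta>0$ such that, for all small $\gamma\ge0$, the solution of (4) is unique, continuous in $\gamma$, and lies in $[-\frac14,\frac14]^M$.

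As $\gamma\to0$, the chain $P^+$ converges to a chain in which $a$ is absorbing and reachable from every state. Hence its stationary distribution satisfies $\pi^+(a)\to1$. Exchanging $a$ and $b$ gives $P^-$ with the same iterates and $\pi^-(a)\to0$. For small $\gamma>0$, both chains are ergodic and $\pi^+(a)-\pi^-(a)>2\varepsilon$. A sound algorithm therefore cannot stop on $P$ within $M$ products. ∎

### A.2 Tools for Theorem 4

Put $\lambda=2^{-1/\tau}$ and $k=\lfloor\frac18\tau\log n\rfloor$. For large $n$, we have $k\ge2\tau$ and
$$\lambda\ge\tfrac12,\qquad1-\lambda\ge\tfrac1{2\tau},\qquad n^{-1/8}\le\lambda^k\le2n^{-1/8}.\tag{5}$$
All asymptotic estimates below are uniform in $\tau\le n^{1/10}$.

Assume that a sound algorithm has cost at most $k$ at $\tau$. We answer its first $k$ queries $w_1,\dots,w_k$ while constructing a consistent ergodic chain $P$ with $\kappa(P)\le\lambda$. If it stops early, we append zero queries. Since $P$ has mixing time at most $\tau$, the algorithm must stop by then, and Lemma 4 applies.

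A *cell* is a nonzero vector $f\in[0,1]^S$, viewed as a fractional set of states. Its *size* is $|f|=f(S)$, and $\bar f=f/|f|$ is a distribution. The *mean* of $w$ on $f$ is $\langle w,\bar f\rangle$. We write $f\otimes g$ for the matrix with entries $f(s)g(s')$.

**Lemma 5.** *Let $f$ be a cell, $0<\rho<1$ and $j\le k$. Then $f$ can be split into cells $f'$ and $f-f'$ such that $|f'|=\rho|f|$, each of $w_1,\dots,w_j$ has the same mean on both parts as on $f$, and $f'(s)\in\{0,f(s)\}$ for all but at most $k+1$ states.*

*Proof.* Consider the polytope of all $f'$ with $0\le f'\le f$ and $\langle w,f'\rangle=\rho\langle w,f\rangle$ for $w\in\{\mathbf 1,w_1,\dots,w_j\}$. It contains $\rho f$. At a vertex, at most $j+1$ coordinates lie strictly between their bounds. ∎

Every split below uses Lemma 5 with all queries received so far.

Now let cells $(f_c)_{c\in C}$ sum to $\mathbf 1$. A state is *mixed* if it lies in the support of several cells. Each split creates at most $k+1$ mixed states. The *lift* of a Markov chain $K$ on $C$ is the chain
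$$\sum_{c,c'}K(c,c')\,f_c\otimes\bar f_{c'}$$
on $S$.

**Lemma 6.** *Suppose every $\bar f_c$ gives mass at most $\zeta$ to the mixed states. Let $\pi'$ be stationary for the lift of $K$, and put $\varphi(c)=\langle\pi',f_c\rangle$. Then $|(\varphi K^t)(A)-\varphi(A)|\le t\zeta$ for all $A\subseteq C$ and $t\ge0$.*

*Proof.* Stationarity gives $\varphi=\varphi KE$, where $E(c,c')=\langle\bar f_c,f_{c'}\rangle$ is stochastic. Since $f_c=1$ on the unmixed states of its support, $E(c,c)\ge1-\zeta$. Thus $\|\varphi K-\varphi\|_1\le2\zeta$. As $K$ does not increase $\ell_1$-distances, $\|\varphi K^t-\varphi\|_1\le2t\zeta$. ∎

### A.3 Proof of Theorem 4(1)

**The chain.** We construct cells $b_i$, $i\in\mathbb Z_{3k}$, called *blocks*, of size $n/(3k)$ and with sum $\mathbf 1$. We set
$$P=\sum_ib_i\otimes\big(\lambda\bar b_{i+1}+(1-\lambda)\bar b_0\big).$$
Every row dominates $(1-\lambda)\bar b_0$, and every state is reachable from the support of $b_0$. So $P$ is ergodic and $\kappa(P)\le\lambda$.

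**Answering queries.** Write $|i|$ for the cyclic distance of $i$ from $0$. Call $\mathbf 1$ minus the sum of the blocks chosen so far the *pool*. Initially, split $b_0$ off $\mathbf 1$. On receiving $w_j$, split $b_j$ and $b_{-j}$ off the pool. After the last query, split the pool into the remaining blocks.

When $w_j$ arrives, the pool is the sum of the future blocks $b_i$ with $|i|\ge j$. All later splits preserve the mean of $w_j$. So $\langle w_j,b_i\rangle$ has the same value $c_j$ for all $|i|\ge j$, and this value is already known. Consequently,
$$\sum_i\langle w_j,b_i\rangle\,b_{i\pm1}=c_j\mathbf 1+\sum_{|i|<j}\big(\langle w_j,b_i\rangle-c_j\big)\,b_{i\pm1}$$
depends only on blocks with $|i|\le j$. Together with $b_0$, the version with $+$ determines $w_jP$, and the version with $-$ determines $Pw_j$. We can thus answer each query in time.

**Indistinguishable chains.** Finally, split every $b_i$ into halves $b_i^+$ and $b_i^-$, and put $d_i=b_i^+-b_i^-$. All $d_i$ are orthogonal to all queries. So is $b_k-b_{2k}$, since $2k=-k$ in $\mathbb Z_{3k}$. There are $6k$ cells of size $n/(6k)$ and at most $6k(k+1)$ mixed states. Hence Lemma 6 applies with $\zeta=O(k^3/n)$.

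Define a chain $K$ on the cells $(i,\sigma)$, $\sigma\in\{+,-\}$. With probability $\lambda$, it advances to $(i+1,\sigma)$. Otherwise it resets to $(0,\sigma)$, with two exceptions: resets from block $k$ lead to $(0,+)$, and resets from block $2k$ lead to $(0,-)$. Let $P^+$ be the lift of $K$. As $\bar b_i^\pm=\frac{3k}n(b_i\pm d_i)$,
$$\frac n{3k}(P^+-P)=\lambda\sum_id_i\otimes d_{i+1}+(1-\lambda)\Big(b_k-b_{2k}+\sum_{i\ne k,2k}d_i\Big)\otimes d_0 .$$
Both factors of every term are orthogonal to all queries. So $P^+$ gives the same answers as $P$ in both directions.

**Their stationary distributions.** Let $\pi^+$ be any stationary distribution of $P^+$, and let $\varphi$ be as in Lemma 6. Write $\varphi(-)$ for the total mass of sign $-$. We apply Lemma 6 three times.

First, a run of $K$ that is in block $2k$ after $2k$ steps has made no reset. Hence
$$\varphi(2k,+)\le\lambda^{2k}+2k\zeta .$$
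Second, one step of $K$ increases the mass of sign $+$ by $(1-\lambda)\big(\varphi(k,-)-\varphi(2k,+)\big)$, which is thus at most $\zeta$. By (5),
$$\varphi(k,-)\le\lambda^{2k}+(2k+2\tau)\zeta .$$
Third, from any cell of sign $-$ other than $(k,-)$, a reset followed by $k$ advances leads to $(k,-)$. Hence
$$(1-\lambda)\lambda^k\big(\varphi(-)-\varphi(k,-)\big)\le\varphi(k,-)+(k+1)\zeta .$$
Combining these inequalities with (5) and $\tau\le n^{1/10}$,
$$\varphi(-)=O\big(\tau\lambda^k+\tau k\zeta\lambda^{-k}\big)=O\big(\tau n^{-1/8}+\tau k^4n^{-7/8}\big)=o(1).$$

Exchanging the signs gives a chain $P^-$ with the same answers, whose stationary distributions $\pi^-$ have mass $o(1)$ on sign $+$. Passing from states to cells does not increase $\ell_1$-distances, so $\|\pi^+-\pi^-\|_1\ge2-o(1)$ for all choices of $\pi^\pm$. Lemma 4 gives a choice with $\|\pi^+-\pi^-\|_1\le2\varepsilon\le1$, a contradiction for large $n$. ∎

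### A.4 Proof of Theorem 4(2)

**The chain.** Fix a state $a$ and let $g_0=\mathbf 1_{S\setminus\{a\}}$. On receiving $w_j$, split a cell $g_j$ of size $\lambda^2|g_{j-1}|$ off $g_{j-1}$. After the last query, obtain $g_{k+1}$ from $g_k$ in the same way. The cells are $\mathbf 1_{\{a\}}$, $b_i=g_i-g_{i+1}$ for $0\le i\le k$, and $b_{k+1}=g_{k+1}$.

Let $P$ be the lift of the following chain. From $a$, stay with probability $\lambda$, and otherwise move to $b_0$. From $b_i$, advance to $b_{\min(i+1,k+1)}$ with probability $\lambda$, and otherwise move to $a$.

The chain $P$ is ergodic. All entries of its column $a$ are at least $1-\lambda$, so $\kappa(P)\le\lambda$. The balance equation at $a$ gives $\pi(a)=\frac12$.

**Answering queries.** Let $\mu$ be the mean of $w_j$ on $g_{j-1}$. It is also the mean of $w_j$ on every $b_i$ with $i\ge j-1$. We have $|b_{i+1}|=\lambda^2|b_i|$ for $i<k$ and $|g_{k+1}|=\lambda^2|g_k|$. So the advances from these cells contribute
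$$\lambda\mu\Big(\sum_{i=j-1}^{k-1}|b_i|\,\bar b_{i+1}+|g_k|\,\bar g_{k+1}\Big)=\lambda^{-1}\mu\,g_j$$
to $w_jP$. All other contributions depend only on $g_0,\dots,g_j$. We can thus answer each query in time.

**An indistinguishable chain.** Change two rows of the chain on cells. Make $b_{k+1}$ absorbing. Let $b_k$ advance with probability $\lambda/(1+\lambda)\ge\frac13$ and otherwise move to $a$. The lift $P'$ satisfies
$$P'-P=h\otimes(\bar b_{k+1}-\mathbf 1_{\{a\}}),\qquad h=(1-\lambda)\,b_{k+1}-\frac{\lambda^2}{1+\lambda}\,b_k .$$
Every query $w$ has $\langle w,b_{k+1}\rangle=\lambda^2\langle w,g_k\rangle$ and $\langle w,b_k\rangle=(1-\lambda^2)\langle w,g_k\rangle$. So $\langle w,h\rangle=0$, and $P'$ gives the same forward answers as $P$.

**Its stationary distributions.** The state $a$ is unmixed. There are at most $(k+1)^2$ mixed states, and every $b_i$ has size at least $(n-1)\lambda^{2k}/(4\tau)$. Hence Lemma 6 applies with $\zeta=O(\tau k^2n^{-3/4})$.

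Let $\pi'$ be any stationary distribution of $P'$. On cells, a run from $a$ reaches the absorbing cell within $k+2$ steps with probability at least $(1-\lambda)\lambda^k/3$. Applying Lemma 6 to that cell gives
$$\pi'(a)\,(1-\lambda)\lambda^k/3\le(k+2)\zeta .$$
By (5), $\pi'(a)=O(\tau^2k^3n^{-5/8})=o(1)$. Lemma 4 now yields $2\varepsilon\ge\frac12-o(1)$, which contradicts $\varepsilon\le\frac15$ for large $n$. ∎
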